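# The Optimal Value of Dynamic Node Packing on Dense Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

In dynamic node packing, a decision maker knows the probability of every edge but sees a node's edges only after selecting it. Muir and Toriello, who introduced the problem, report large gaps between heuristics and upper bounds on dense random instances. We determine the asymptotic optimal value of these instances. Let weights be one, and draw the edge probabilities independently from a fixed distribution with mean $1-m\in(0,1)$ and mass $\theta$ at zero. With high probability, the optimal value is $(1+o(1))\max\{\log_{1/m}n,\ 2\log_{1/\theta}n\}$. On either side of the threshold $\theta=m^2$ we obtain constant additive error. If $\theta<m^2$, an optimal policy gains only $O(1)$ nodes in expectation over a greedy policy that ignores the probabilities. If $\theta>m^2$ and positive edge probabilities are bounded away from zero, then with high probability it gains at most $1+o(1)$ nodes over a maximum packing that treats every possible edge as present, and only $o(1)$ nodes for almost all $n$. The bounds hold for policies with unlimited computation.

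## 1 Introduction

The dynamic node packing (DNP) problem of Muir and Toriello [15] asks for a large set of pairwise non-adjacent nodes in a random graph with known, independent edge probabilities. Nodes are selected irrevocably, and each selection reveals the edges at the selected node.

The hardest test instances in [15] are dense. A topology $H$ is drawn from $G(n,p_1)$ and shown to the decision maker, and each edge of $H$ then appears with probability $p_2$. For $n=100$, the best heuristic in [15] collects 75% to 88% of the hindsight-optimal (HSO) value, while the best linear relaxation is about two to three times that value. The authors leave the closing of this gap open. Their experiments cannot tell how much of it a better policy could recover.

Two policies are immediate. The *greedy* policy ignores the probabilities and takes the first available node. The *conservative* policy takes a maximum packing of $H$, which is feasible in every realization. One would expect a combination to beat both. For example, a policy could reserve a packing of $H$ for its last steps, and use its many early choices to keep that packing available. We show that such plans gain almost nothing as $n$ grows.

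Our contributions are as follows. Throughout, weights are one and the edge probabilities are i.i.d. from a fixed distribution with mean $1-m\in(0,1)$ and mass $\theta$ at zero.

1. For $\theta<m^2$, the greedy policy is optimal up to an additive constant in expectation (Theorem 4.6).

2. For $\theta>m^2$, with positive probabilities bounded away from zero, the conservative policy is with high probability optimal up to $1+o(1)$ nodes. Along a set of integers $n$ of density one, the error is $o(1)$ (Theorem 4.10).

3. For every such distribution, including $\theta=m^2$, the better of the two policies is optimal to first order (Theorem 4.11). This gives the limiting ratio of the optimal value to the HSO bound. For each of the nine parameter pairs tested in [15], the limit is below the ratio reported for the best heuristic at $n=100$.

Section 2 reviews related work. Section 3 defines the model and gives preliminary results. Section 4 proves the three theorems, Section 5 applies them, and Section 6 concludes.

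## 2 Literature Review

Muir and Toriello [15] prove that DNP is NP-hard on stars and describe its polytope of achievable probabilities for paths, cycles and cliques with uniform probabilities. Their clique result shows that the greedy policy is exactly optimal when all probabilities are equal. That argument uses the symmetry of the nodes, which is lost once the topology is random. The HSO benchmark is a perfect-information relaxation in the sense of [4], and it is also used for dynamic interval scheduling [9].

For fixed $m$, the largest packing of $G(n,1-m)$ has about $2\log_{1/m}n$ nodes [2, 14], and the greedy algorithm finds half as many [10]. Karp [13] asked whether an efficient algorithm can improve on greedy by a constant factor.

The result closest to ours is due to Gamarnik, Kızıldağ and Warnke [7]. They prove that online algorithms cannot reach $(1+\epsilon)\log_{1/m}n$, over a wide range of densities. They allow look-ahead queries, provided the output contains at most a small multiple of $\log^2 n$ queried pairs. Without look-ahead, bounds of this type can be derived from a first-moment calculation over unrevealed pairs, as Dhawan et al. [5] do for induced matchings. Other models limit the total number of queries [6], or supply noisy predictions of membership in an optimal packing [3].

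These results do not cover our setting. Our decision maker has advance information about every pair and may use all of it, so the pairs inside the remaining node set are not fresh. Indeed, the greedy bound is false when $\theta>m^2$. Our model does not contain that of [7], because there the algorithm chooses its queries. To our knowledge, neither the threshold nor the additive bounds were known.

We use several established ideas. Lemma 3.2 is an instance of Blackwell's comparison of experiments [1]. Lemmas 4.1 and 4.8 bound subgraph counts through high moments, as in [12], and the latter groups packings by overlap, in the spirit of [8]. Lemma 4.4 runs one policy on many correlated realizations, as in [7, 16], and converts a bound on joint success into a tail bound, as in [11].

## 3 Problem Statement and Preliminary Results

Let $N=\{1,\dots,n\}$. An instance is a vector $q$, where $q_{ij}=1-p_{ij}$ is the probability that the pair $\{i,j\}$ is *not* an edge. Given $q$, the pairs of the realized graph $G$ are independent. The *topology* $H$ consists of the pairs with $q_{ij}<1$. We write $\alpha(\cdot)$ for the size of a largest packing, $e(B)$ for the number of edges of $H$ inside $B$, and $q[A]$ for the restriction of $q$ to a node set $A$.

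For $T\subseteq N$, let $S(T)$ be the set of nodes outside $T$ with no $G$-neighbor in $T$. A policy knows $q$. Having selected a set $T_t$ of $t$ nodes and seen the edges of $G$ at those nodes, it selects a node of $S(T_t)$ or stops. Let $X$ be the total number of selections. We write $\mathbb P_q$ and $\mathbb E_q$ for probability and expectation given $q$. The optimal value $v^*=v^*(q)$ is the maximum of $\mathbb E_q X$ over policies. We take policies to be deterministic and allow them to depend on the entire history. This gives the same value as the Markov decision process in [15].

We draw the $q_{ij}$ independently from a distribution $\mu$ on $[0,1]$ that does not depend on $n$, and set

$$m=\mathbb E\,q_{ij}\in(0,1),\qquad \theta=\mathbb P(q_{ij}=1),\qquad c=\ln\frac1m,\qquad b=\ln\frac1\theta,\qquad \ell=\ln n,$$

with $b=\infty$ if $\theta=0$. Thus $H\sim G(n,1-\theta)$ and, averaging over $q$, $G\sim G(n,1-m)$. The dense instances of [15] have $m=1-p_1p_2$ and $\theta=1-p_1$.

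The symbols $\mathbb P$ and $\mathbb E$ include the randomness of $q$. Implicit constants may depend on $\mu$, and "w.h.p." means with probability tending to one. A union bound over node sets gives

$$\mathbb P\big(\alpha(G)>\ell^2\big)\le e^{-\Omega(\ell^4)}. \tag{1}$$

### 3.1 Two Simple Policies

The greedy policy selects the available node of least index. Denote its value by $v^{g}(q)$.

**Proposition 3.1.** *We have $v^*\ge\max\{v^g,\alpha(H)\}$ and $\mathbb E(\ell/c-v^g)^+=O(1)$.*

*Proof.* The first claim holds because $G\subseteq H$. For the second, scan the nodes in order. When greedy holds $t$ nodes, it accepts each next node independently with probability $m^t$. On an unlimited supply of nodes, the expected number scanned to make $x$ selections is $\sum_{t<x}m^{-t}\le m^{-x}/(1-m)$. By Markov's inequality, $\mathbb P(X<x)\le m^{\ell/c-x}/(1-m)$. Sum over $x\le\ell/c$ and apply Jensen's inequality. □

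For $\theta>0$, let

$$f(x)=\binom nx\theta^{\binom x2}$$

be the expected number of packings of size $x$ in $H$. We use the following classical result [2, 14]. For fixed $\theta\in(0,1)$, $\alpha(H)/\ell\to2/b$ in probability. Moreover,

$$x\sim 2\ell/b\ \text{ and }\ f(x)\to\infty\quad\Longrightarrow\quad\alpha(H)\ge x\ \text{ w.h.p.} \tag{2}$$

### 3.2 Reduction to Three Probabilities

For upper bounds, we may give the decision maker more information.

**Lemma 3.2.** *Obtain $q'$ from $q$ by replacing each $q_{ij}$ independently with a random value in $[0,1]$ of mean $q_{ij}$. Then $\mathbb E(v^*(q)-x)^+\le\mathbb E(v^*(q')-x)^+$ for every real $x$.*

*Proof.* Generate $G$ from $q'$. Given only $q$, the graph has the law prescribed by $q$. An optimal policy for $q$ is also a policy for $q'$, so $v^*(q)\le\mathbb E[v^*(q')\mid q]$. The claim follows from Jensen's inequality. □

For $\rho\in(0,1)$, round each $q_{ij}$ to its two neighbors in $\{0,\rho,1\}$, preserving its mean. Call the resulting law $\mu_\rho$. It has mean $m$, and

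$$\theta\le\mu_\rho(\{1\})\le\mu((\rho,1]),\qquad \mu_\rho(\{\rho,1\})\le m/\rho. \tag{3}$$

In particular, $\mu_\rho(\{1\})\to\theta$ as $\rho\to1$. We call a law on $\{0,\rho,1\}$ a *three-point law* and write $a=\ln(1/\rho)$.

The next lemma says that a set named in advance is unlikely to survive many possible conflicts.

**Lemma 3.3.** *Fix $q$ with entries in $\{0,\rho,1\}$, a policy, and times $t\le t'$. Condition on the history after $t$ selections, and fix $B\subseteq S(T_t)$. The probability that the following all hold is at most $\rho^{y}$:*

- *$X\ge t'$, $B\subseteq S(T_{t'})$, and $B$ is a packing of $G$;*
- *at least $y$ edges of $H$ inside $B\cup(T_{t'}\setminus T_t)$ have an end in $B$.*

*Proof.* The event fails if a node of $B$ is among the first $t'$ selections. Until that happens, reveal the pairs between each newly selected node and $B$ one at a time. After time $t'$, reveal the pairs inside $B$. Each edge of $H$ examined is absent from $G$ with conditional probability at most $\rho$. The event requires the first $\lceil y\rceil$ of them to be absent. □

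## 4 Asymptotic Study

Both upper bounds argue backwards in time. Suppose a policy finishes with many nodes that span few edges of $H$. Shortly before it selects them, there are few candidates for such a set. By Lemma 3.3, the preceding selections must also have few $H$-edges to the set, so the set extends backwards. Repeating the argument gives a nearly edgeless subgraph of $H$ that is too large to exist.

All lemmas in this section are stated for sufficiently large $n$.

### 4.1 The Greedy Regime

Until Theorem 4.6, let $\mu$ be a three-point law with $\theta<m^2$. The value $\rho$ has positive mass, since otherwise $m=\theta$. Hence $m_2=\mathbb E\,q_{ij}^2$ satisfies $m^2\le m_2<m$. Let $\kappa$ be the least positive mass of $\mu$.

We fix four constants in order. First choose $\beta$ with $c<\beta<b/2$. Next choose $\delta\in(0,1/4)$ with

$$c(1+\delta)\le\beta(1-2\delta). \tag{4}$$

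Then choose $\eta\in(0,\delta]$ such that

$$\mathbb P\big(\mathrm{Bin}(r,1-\theta)\le3\eta r\big)\le e^{-2\beta r}\qquad\text{for all } r\ge0. \tag{5}$$

This is possible because the left side is at most $(\theta+z)^rz^{-3\eta r}$ for any $z\in(0,1)$, and we may take $\theta+z<e^{-2\beta}$. Finally, choose $\epsilon>0$ with

$$\epsilon\Big(1+\frac{3c}{a\eta}\Big)<\frac\delta2,\qquad \epsilon c<(1-\epsilon)\ln\frac m{m_2}. \tag{6}$$

Put

$$\tau=\tau(n)=\lfloor(1-\epsilon)\ell/c\rfloor,\qquad \sigma(n)=\lceil(1-\delta)\ell/c\rceil,\qquad\lambda=13(\ln\ell)/a.$$

Note that $n^\epsilon\le nm^\tau\le n^\epsilon/m$.

An $s$-set is *sparse* if it induces a subgraph of $H$ with maximum degree at most $\eta s$. A pair of disjoint $s$-sets is *sparse* if the bipartite subgraph of $H$ between them has maximum degree at most $\eta s$.

A run of a policy is *planned* if $X\ge\tau$ and $T_\tau$ contains a sparse set of size at least $\sigma(n)$. When $X\ge\tau$, the later selections form the *residual run* on the instance $q[S(T_\tau)]$. Whether the residual run is planned is defined using its own node count $n'=|S(T_\tau)|$.

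Call $(t,s)$ *admissible* if $t\le\tau$, $s\le\ell/c$ and $nm^t\le e^{\beta(s-1)}$. This forces $s\ge\epsilon\ell/\beta$. Let $\mathcal R$ be the event that the following hold:

- (R1) $\alpha(G)\le\ell^2$.
- (R2) Every $\tau$-set $T$ satisfies $\big||S(T)|-nm^\tau\big|\le nm^\tau/\ell$.
- (R3) For every admissible $(t,s)$ and every $t$-set $T$, the set $S(T)$ contains at most $\ell^{12s}$ sparse $s$-sets and at most $\ell^{12s}$ sparse pairs of $s$-sets.

**Lemma 4.1.** *The event $\mathcal R$ fails with probability at most $e^{-3\ell^3}$. The probability that $H$ has a sparse set of size at least $\sigma(n)$ is $e^{-\Omega(\ell^2)}$.*

*Proof.* Condition (R1) follows from (1). Condition (R2) follows from the Chernoff bound and a union bound, since $|S(T)|$ is binomial with mean $(n-\tau)m^\tau\ge n^\epsilon/2$.

For (R3), fix $t,s,T$, and let $Z$ count either type of object. Call the pairs constrained by sparseness *relevant*. Each node of an object lies in at least $s-1$ relevant pairs.

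Let $M=\lceil2\ell^4\rceil$ and expand $\mathbb EZ^M$ over sequences of $M$ objects. A node of an object is *new* if it lies in no earlier object. The part of an object that is not new can be specified in at most $(2Ms+1)^{2s}\le\ell^{11s}$ ways. If $x$ nodes remain, there are at most $n^x$ ways to choose them.

The new nodes meet $r\ge x(s-1)/2$ relevant pairs, and at most $\eta sx\le3\eta r$ of these may lie in $H$. By (5), this has probability at most $e^{-\beta x(s-1)}$. Independently, the new nodes lie in $S(T)$ with probability $m^{tx}$. For different objects in the sequence, these events involve disjoint sets of pairs. Admissibility gives

$$\big(nm^te^{-\beta(s-1)}\big)^x\le1,$$

so $\mathbb EZ^M\le\ell^{11sM}$. Therefore $\mathbb P(Z>\ell^{12s})\le e^{-M}$, which suffices because there are $e^{O(\ell^2)}$ choices of $t,s,T$.

For the last claim, take $t=0$ and $x=s$. The expected number of sparse $s$-sets is at most $(ne^{-\beta(s-1)})^s$. Since $\beta(1-\delta)>c$, the sum over $s\ge\sigma(n)$ is $e^{-\Omega(\ell^2)}$. □

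Planned runs are thus impossible on most instances. A residual instance, however, is shaped by the policy and need not be typical. The next lemma shows that a planned residual run requires a planned run.

**Lemma 4.2.** *For every $q$ and every policy,*

$$\mathbb P_q(\mathcal R,\ X\ge\tau,\ \text{the residual run is planned, the run is not planned})\le\ell^{-4}.$$

*Proof.* Let $\Delta=\lfloor\eta\epsilon\ell/(8c)\rfloor$ and $t_j=\max\{\tau-j\Delta,0\}$. Let $d=O(1)$ be the first index with $t_d=0$, and write $D_j=T_{t_{j-1}}\setminus T_{t_j}$ for $1\le j\le d$.

For admissible $(t_j,s)$, the family of sparse $s$-sets in $S(T_{t_j})$ is known at time $t_j$. Whenever it has at most $\ell^{12s}$ members, apply Lemma 3.3 to each, with $t'=t_{j-1}$ and $y=\lambda s$. The total probability is at most $\sum_{j,s}\ell^{-s}\le\ell^{-4}$. Outside these events, and on $\mathcal R$, we have:

($*$) If $(t_j,s)$ is admissible and $B$ is a sparse $s$-set of nodes selected after time $t_{j-1}$, then fewer than $\lambda s$ edges of $H$ inside $B\cup D_j$ have an end in $B$.

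Assume $\mathcal R$ and ($*$), and suppose the residual run is planned. By (R2), $\ln n'=\epsilon\ell+O(1)$. Hence there is a sparse set $B_0$, selected after time $\tau$, with

$$(1-\delta)\epsilon\ell/c-O(1)\le|B_0|\le\tau(n')\le\epsilon\ell/c.$$

We construct sparse sets $B_j\subseteq B_{j-1}\cup D_j$, discarding at most $4\lambda/\eta=O(\ln\ell)$ nodes at each step. Any such sets satisfy

$$(1-\delta)(\ell/c-t_j)-O(\ln\ell)\le|B_j|\le\ell/c. \tag{7}$$

Given $B_{j-1}$, let $s=|B_{j-1}|$ and $r=\ell/c-t_{j-1}\ge\epsilon\ell/c$. By (7), $s-1\ge(1-2\delta)r\ge r/2$. Also $\Delta\le\eta r/8$. Using (4),

$$\ln(nm^{t_j})\le c(r+\Delta)\le c(1+\delta)r\le\beta(s-1).$$

Thus $(t_j,s)$ is admissible and ($*$) applies.

Obtain $B_j$ by discarding each node that meets more than $\eta s/2$ of the edges counted in ($*$). At most $4\lambda/\eta$ nodes are discarded. The edges not counted in ($*$) lie inside $D_j$. Every degree in $B_j$ is therefore at most

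$$\eta s/2+\Delta\le3\eta s/4\le\eta|B_j|,$$

and $B_j$ is sparse.

Finally, $B_d\cap T_\tau$ has at least $\tau-O(\ln\ell)\ge\sigma(n)$ nodes. Its degrees are at most $3\eta\ell/(4c)\le\eta\sigma(n)$. It is sparse, so the run is planned. □

We next show that a policy must also plan in order to keep many nodes of a prescribed list available.

**Lemma 4.3.** *For every $q$, every policy and every fixed $L\subseteq N$ with $|L|\le n^{2\epsilon}$,*

$$\mathbb P_q(\mathcal R,\ X\ge\tau,\ |S(T_\tau)\cap L|\ge\tau,\ \text{the run is not planned})\le\ell^{-4}.$$

*Proof.* Let $y=3\epsilon\ell/a$ and $s=\lceil(1-\delta/2)\ell/c\rceil$. By (6), $y\le\eta s$ and $\tau-y/\eta\ge s$. By (4), $(0,s)$ is admissible.

Apply Lemma 3.3 to each singleton in $L$, with $t=0$ and $t'=\tau$. Except with probability $n^{-\epsilon}$, every node of $S(T_\tau)\cap L$ has fewer than $y$ $H$-neighbors in $T_\tau$. If this intersection has at least $\tau$ nodes, take an $s$-subset $A$ of it. At most $y/\eta$ nodes of $T_\tau$ have more than $\eta s$ $H$-neighbors in $A$. Hence some $s$-set $B\subseteq T_\tau$ forms a sparse pair with $A$.

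The family of $s$-sets that occur in sparse pairs depends only on $q$. On $\mathcal R$ it has at most $2\ell^{12s}$ members. Apply Lemma 3.3 to each member with $t=t'=0$. Except with probability $2\ell^{-s}$, every member that is a packing of $G$ spans fewer than $\lambda s$ edges of $H$.

In particular, $e(B)<\lambda s$. Discard the at most $4\lambda/\eta$ nodes of $B$ whose degree in $B$ exceeds $\eta s/2$. This leaves a sparse set of size at least $\sigma(n)$, so the run is planned. □

Consequently, repeated runs that are not planned leave nearly disjoint residual instances. These instances are nearly independent, so they cannot all be atypical.

**Lemma 4.4.** *For each nonempty $A\subseteq N$, let $\mathcal B_A$ be a set of instances on $A$ with $\mathbb P(q[A]\in\mathcal B_A)\le e^{-(\ln|A|)^3}$. Let $\mathcal Q$ be the set of $q$ for which some policy satisfies*

$$\mathbb P_q\big(\mathcal R,\ X\ge\tau,\ q[S(T_\tau)]\in\mathcal B_{S(T_\tau)},\ \text{the run is not planned}\big)>2\ell^{-4}.$$

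*Then $\mathbb P(q\in\mathcal Q)\le e^{-2\ell^3}$. The required size of $n$ does not depend on the sets $\mathcal B_A$.*

*Proof.* Let $M=\lceil\ell^3\rceil$. Draw $q$, and then draw realizations $G_1,\dots,G_M$ independently given $q$. Write $S_j(T)$ for $S(T)$ computed in $G_j$. For $\tau$-sets $T^1,\dots,T^M$, put

$$A_j=S_j(T^j),\qquad L_j=\bigcup_{i<j}(T^i\cup A_i).$$

Call the sequence a *witness* if, for every $j$,

$$n^\epsilon/2\le|A_j|\le2n^\epsilon/m,\qquad|A_j\cap L_j|<\tau, \tag{8a}$$

$$q[A_j]\in\mathcal B_{A_j}. \tag{8b}$$

For $q\in\mathcal Q$, run the policy in the definition of $\mathcal Q$ on each $G_j$, and let $T^j$ be its first $\tau$ selections. If (8) holds for all indices below $j$, then $|L_j|\le n^{2\epsilon}$. By (R2) and Lemma 4.3, it then holds for $j$ with conditional probability at least $\ell^{-4}$. Therefore

$$\mathbb P(\text{a witness exists})\ge\mathbb P(q\in\mathcal Q)\,\ell^{-4M}. \tag{9}$$

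For an upper bound, fix $T^1,\dots,T^M$. Fix also $j$ and values of $A_1,\dots,A_j$ satisfying (8a). Let $E$ be the event that $S_i(T^i)=A_i$ for all $i\le j$ and that (8b) holds for all $i<j$. Suppose $\mathbb P(E)>0$, and let $W=A_j\setminus L_j$. This set is disjoint from $T^1,\dots,T^j$ and from $A_1,\dots,A_{j-1}$.

The data on distinct pairs, consisting of the entry of $q$ and the $M$ edge indicators, are independent. We can write $E=E_0\cap\bigcap_{w\in W}E_w$. Here $E_0$ involves only pairs with no end in $W$, and $E_w$ says that $w\in S_j(T^j)$ and $w\notin S_i(T^i)$ for all $i<j$. These events are independent.

If $|T^i\cap T^j|=h$, then $w$ lies in both $S_i(T^i)$ and $S_j(T^j)$ with probability $m_2^hm^{2(\tau-h)}\le m_2^\tau$. Hence $\mathbb P(E_w)\ge m^\tau-Mm_2^\tau$. By (6), $|W|M(m_2/m)^\tau\le1/2$, and so

$$\mathbb P(E)\ge\tfrac12\,\mathbb P(E_0)\,m^{\tau|W|}. \tag{10}$$

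Consider the entries of $q[A_j]$ on pairs that meet $W$. Let $F$ be the event that they can be completed to a member of $\mathcal B_{A_j}$ using values in the support of $\mu$. Fewer than $\tau^2$ pairs of $A_j$ miss $W$, so

$$\mathbb P(F)\le\kappa^{-\tau^2}\,\mathbb P(q[A_j]\in\mathcal B_{A_j})\le\kappa^{-\tau^2}e^{-(\epsilon\ell-1)^3}.$$

Since $T^j\cap A_j=\emptyset$, the events $F$, $E_0$ and $\{W\subseteq S_j(T^j)\}$ involve disjoint sets of pairs. Thus $\mathbb P(E\cap F)\le\mathbb P(F)\,\mathbb P(E_0)\,m^{\tau|W|}$. Condition (8b) for $j$ implies $F$, so (10) gives

$$\mathbb P\big(q[A_j]\in\mathcal B_{A_j}\mid E\big)\le\pi:=2\kappa^{-\tau^2}e^{-(\epsilon\ell-1)^3}=e^{-\Omega(\ell^3)}.$$

The events $E$ partition the event that (8) holds below $j$ and (8a) holds at $j$. The fixed sequence is therefore a witness with probability at most $\pi^M$. Summing over sequences and comparing with (9),

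$$\mathbb P(q\in\mathcal Q)\le(n^\tau\pi\ell^4)^M\le e^{-2M}.\qquad\square$$

We can now pass from $n$ nodes to about $n^\epsilon$ nodes by induction. Define

$$u(q)=\max_{\text{policies}}\ \mathbb E_q\big[(X-\ell/c)^+\,\mathbb 1\{\text{the run is not planned}\}\big].$$

**Proposition 4.5.** *There is a constant $C_0$ such that $\mathbb P\big(u(q)>C_0-\ell^{-1/2}\big)\le e^{-\ell^3}$ for all $n\ge2$.*

*Proof.* Choose $n_0$ large enough for the preceding lemmas and the estimates below, none of which depends on $C_0$. Set $C_0=n_0+2$. For $n\le n_0$ the claim holds because $u\le n$.

Let $n>n_0$. For $2\le|A|<n$, let $\mathcal B_A$ consist of the instances on $A$ with $u>C_0-(\ln|A|)^{-1/2}$. For other $A$, let it be empty. By induction, Lemma 4.4 applies. By Lemma 4.1 and Markov's inequality, $\mathbb P_q(\mathcal R\text{ fails})\le n^{-2}$ except on a set of $q$ of probability at most $e^{-2\ell^3}$. Fix $q$ outside this set and outside $\mathcal Q$. We have excluded probability at most $2e^{-2\ell^3}\le e^{-\ell^3}$.

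Fix a policy and consider the expectation defining $u(q)$. Runs with $X<\tau$ contribute nothing, and runs outside $\mathcal R$ contribute at most $1/n$. By (R1), the events in Lemmas 4.2 and 4.4 contribute at most $3\ell^{-2}$.

On every other contributing run, $S=S(T_\tau)$ has the size prescribed by (R2), $q[S]\notin\mathcal B_S$, and the residual run is not planned. With $X'=X-\tau$ and $\ell'=\ln|S|$,

$$X-\frac\ell c=X'-\frac{\ell'}c+\frac1c\ln\frac{|S|}{nm^\tau}\le X'-\frac{\ell'}c+\frac1{c\ell}.$$

The size of $S$ and the instance $q[S]$ are known at time $\tau$. Given that history, the continuation is a policy for $q[S]$. The conditional contribution of these runs is thus at most

$$u(q[S])+\frac1{c\ell}\le C_0-(\ell')^{-1/2}+\frac1{c\ell}.$$

Since $\epsilon<1/8$, we have $\ell'\le\ell/4$. Hence $u(q)\le C_0-2\ell^{-1/2}+O(1/\ell)\le C_0-\ell^{-1/2}$. □

**Theorem 4.6.** *Let $\mu$ be any distribution on $[0,1]$ with $0<m<1$ and $\theta<m^2$. There is a constant $C=C(\mu)$ such that*

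$$v^*\le\log_{1/m}n+C\ \text{ w.h.p.},\qquad \mathbb E[v^*-v^g]\le C\ \text{ for all } n.$$

*In addition, $\mathbb Ev^*=\log_{1/m}n+O(1)$.*

*Proof.* Suppose first that $\mu$ is a three-point law. By Lemma 4.1 and Proposition 4.5, except with probability $e^{-\Omega(\ell^2)}$ no run is planned and $u(q)\le C_0$. In that case $v^*\le\ell/c+C_0$. Since always $v^*\le n$,

$$\mathbb E(v^*-\ell/c-C_0)^+\to0. \tag{11}$$

For general $\mu$, use (3) to choose $\rho$ with $\mu_\rho(\{1\})<m^2$. Lemma 3.2 transfers (11) from $\mu_\rho$ to $\mu$. The claims follow from (11), Markov's inequality and Proposition 3.1. □

### 4.2 The Conservative Regime

Until Theorem 4.10, let $\mu$ be a three-point law for which $\omega=\mathbb P(q_{ij}>0)$ satisfies $\omega^2<\theta$. Define $g>0$ by $\ln(1/\omega)=b/2+2g$. Let $H_0\subseteq G$ be the graph of pairs with $q_{ij}=0$.

Let $k$ be the least integer $k\ge\ell/b$ with $f(k)\le e^{-\sqrt\ell}$. For $x=\Theta(\ell)$ we have $\ln f(x)=x(\ell-bx/2+O(\ln\ell))$, so

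$$k=2\ell/b+O(\ln\ell).$$

We show that no policy is likely to make $k$ selections.

Let $y_j=K(j+1)\ln\ell$, where the constant $K$ is chosen below. For a set $T$ of size $j$, with $1\le j\le k$, define

$$\mathcal F(T)=\{I\supseteq T:\ |I|=k,\ I\text{ is a packing of }H_0,\ e(I\setminus T)\le y_j\}.$$

This family depends only on $q$. To bound its size we use two elementary estimates. If $|P|=x\le k$, then counting edge sets of size at most $y$ gives

$$\mathbb P(e(P)\le y)\le\theta^{\binom x2}(k^2/\theta)^y. \tag{12}$$

For $i<k$, the definition of $f$ gives

$$\frac{f(i)}{f(i+1)}=\frac{(i+1)e^{bi}}{n-i}=e^{bi-\ell+O(\ln\ell)}. \tag{13}$$

**Lemma 4.7.** *Fix $K$. Let $1\le j\le k$ and $0\le x\le k-j$, and let $V$ be a set of $k-x$ nodes. The expected number of $x$-sets $P\subseteq N\setminus V$ that have no $H_0$-edge to $V$ and satisfy $e(P)\le y_j$ is at most $e^{-gx(k-x)}$.*

*Proof.* The case $x=0$ is trivial. Otherwise the expectation is at most

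$$\binom nx\,\mathbb P(e(P)\le y_j)\cdot e^{-(b/2+2g)x(k-x)}.$$

It suffices to bound the product of the first two factors by $e^{(b/2+o(1))x(k-x)}$, uniformly in $j$ and $x$.

If $x\le\ell^{2/3}$, the product is at most $e^{x\ell}$, and $\ell=(b/2+o(1))(k-x)$.

If $x>\ell^{2/3}$, then by (12) the product is at most $f(x)e^{O(j\ln^2\ell)}$. Since $j\le k-x$, we have $j\ln^2\ell=o(x(k-x))$. Multiplying (13) over $x\le i<k$ and using $f(k)\le1$ gives

$$\ln f(x)\le(k-x)\big(b(k+x)/2-\ell+O(\ln\ell)\big)=(k-x)\big(bx/2+O(\ln\ell)\big),$$

as required. □

**Lemma 4.8.** *There is a constant $C_1$, independent of $K$, with the following property. For each fixed $K$, with probability $1-O(1/n)$, every $T$ with $1\le|T|\le k$ satisfies $|\mathcal F(T)|\le\ell^{C_1|T|}$.*

*Proof.* Fix $T$ of size $j$. For a sequence $I_1,I_2,\dots$ of members of $\mathcal F(T)$, put

$$U_i=T\cup I_1\cup\dots\cup I_{i-1},\qquad x_i=|I_i\setminus U_i|.$$

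Membership of the earlier sets depends only on pairs inside $U_i$. By Lemma 4.7, each choice of $V_i=I_i\cap U_i$ therefore contributes a factor of at most $e^{-gx_i(k-x_i)}$ to the expected number of sequences. For $i=1$, the only choice is $V_1=T$.

We first show that $\mathcal F(T)$ splits into a bounded number of clusters. Let $M=\lceil4b/g\rceil+1$ and $\xi=1/(2M)$. Suppose $I_1,\dots,I_M$ pairwise share fewer than $\xi k$ nodes. Then $j<\xi k$ and every $x_i\ge k/2$. Summing over $z=|V_i|\ge j$, each index contributes at most

$$\sum_{z\ge j}(Mk)^ze^{-gkz/2}\le e^{-gkj/3}.$$

Such a sequence thus exists with probability at most $e^{-Mgkj/3}\le n^{-2j}$. If none exists, take a maximal collection whose members pairwise share fewer than $\xi k$ nodes. It has fewer than $M$ members, and every set in $\mathcal F(T)$ shares at least $\xi k$ nodes with one of them.

We next bound the size of a cluster. For $I\in\mathcal F(T)$, let $Z(I)$ count the members that share at least $\xi k$ nodes with $I$. Put $\zeta=g\xi/(3b)$ and $R=\lfloor\zeta\ell/\ln\ell\rfloor$. The sum $\sum_IZ(I)^R$ counts sequences $I_1,\dots,I_{R+1}$ with $|I_i\cap I_1|\ge\xi k$. In such a sequence, $k-x_i\ge\xi k$ for $i\ge2$.

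Fix $x_2,\dots,x_{R+1}$ and let $x$ be their sum. For $i\ge2$, the set $V_i$ omits exactly $x_2+\dots+x_i\le x$ nodes of $U_i$. Since $|U_i|\le Rk\le\ell^2$, there are at most $\ell^{2x}$ choices of $V_i$. Consequently,

$$\mathbb E\sum_IZ(I)^R\le\sum_{x_2,\dots,x_{R+1}\ge0}\big(\ell^{2R}e^{-g\xi k}\big)^{x}\le(1-n^{-\zeta})^{-R}\le2.$$

Here we used $\ell^{2R}\le n^{2\zeta}$ and $e^{-g\xi k}\le n^{-3\zeta}$. By Markov's inequality, some $Z(I)$ exceeds $\ell^{3j/\zeta}$ with probability at most $2\ell^{-3jR/\zeta}\le2n^{-2j}$.

Thus $|\mathcal F(T)|\le M\ell^{3j/\zeta}$ except with probability $3n^{-2j}$. Take $C_1=1+3/\zeta$, and sum over the at most $n^j$ sets of each size $j$. □

**Proposition 4.9.** *We have $\mathbb E(v^*-k+1)^+=O(1/\ell)$.*

*Proof.* Set $K=(C_1+3)/a$. By (12), the probability that some $k$-set spans at most $y_0$ edges of $H$ is at most $e^{-\sqrt\ell+O(\ln^2\ell)}=O(\ell^{-3})$. Fix $q$ for which there is no such set and the conclusion of Lemma 4.8 holds. Run an optimal policy.

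Suppose $X\ge k$, and let $Y_j=e(T_k\setminus T_j)$. Then $Y_0>y_0$ and $Y_k=0$. Hence some $j\in\{1,\dots,k\}$ has $Y_{j-1}>y_{j-1}$ and $Y_j\le y_j$. For this $j$, we have $T_k\in\mathcal F(T_j)$. Moreover, $T_k\setminus T_{j-1}$ is a packing of $G$ inside $S(T_{j-1})$ that spans more than $y_{j-1}$ edges of $H$.

The history after $j-1$ selections determines the next selection, and hence the family $\mathcal F(T_j)$. Apply Lemma 3.3, with $t=t'=j-1$, to each set $I\setminus T_{j-1}\subseteq S(T_{j-1})$ with $I\in\mathcal F(T_j)$. This gives

$$\mathbb P_q(X\ge k)\le\sum_{j=1}^k\ell^{C_1j}\rho^{y_{j-1}}=\sum_{j=1}^k\ell^{-3j}=O(\ell^{-3}).$$

Including the exceptional $q$, we obtain $\mathbb P(X\ge k)=O(\ell^{-3})$. By Jensen's inequality and (1),

$$\mathbb E(v^*-k+1)^+\le\ell^2\,\mathbb P(X\ge k)+n\,\mathbb P(\alpha(G)>\ell^2)=O(1/\ell).\qquad\square$$

**Theorem 4.10.** *Let $\mu$ be a distribution on $[0,1]$ with $0<m<1$ and $\theta>m^2$. Suppose positive edge probabilities are bounded away from zero, that is, $\mu((1-\gamma,1))=0$ for some $\gamma>0$. Then w.h.p.*

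$$\alpha(H)\le v^*\le\alpha(H)+1+(\ln n)^{-1/2}.$$

*As $n\to\infty$ within a set of integers of density one, w.h.p. $v^*\le\alpha(H)+(\ln n)^{-1/2}$.*

*Proof.* Choose $\rho\in(0,1)$ with $\rho\ge1-\gamma$ and $(m/\rho)^2<\theta$. By (3), $\mu_\rho$ has the same $\theta$, and hence the same $k$, and it satisfies $\omega^2<\theta$. Proposition 4.9, Lemma 3.2 and Markov's inequality give

$$v^*\le k-1+\ell^{-1/2}\quad\text{w.h.p.}$$

By the minimality of $k$, $f(k-1)>e^{-\sqrt\ell}$. Then (13) gives $f(k-2)\ge n^{1-o(1)}$. By (2), $\alpha(H)\ge k-2$ w.h.p., which proves the first claim.

Along the integers $n$ with $f(k-1)\ge\ell$, (2) gives $\alpha(H)\ge k-1$ w.h.p. It remains to show that the other integers have density zero. Each of them has $e^{-\sqrt\ell}<f(k-1)<\ell$.

For fixed $x$, increasing the number of nodes from $n_1$ to $n_2$ multiplies $f(x)$ by at least $(n_2/n_1)^x$. Two exceptional integers with the same $k$ therefore differ by a factor of $1+O(\ell^{-1/2})$. On an interval $[n,2n]$, $k$ takes $O(\ln\ell)$ values. The exceptional fraction of the interval is thus $O(\ell^{-1/2}\ln\ell)$, which tends to zero. □

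### 4.3 General Distributions

The first-order value needs neither the gap assumption nor a strict inequality between $\theta$ and $m^2$.

**Theorem 4.11.** *For every distribution $\mu$ on $[0,1]$ with $0<m<1$,*

$$\frac{v^*}{\ln n}\longrightarrow\max\Big\{\frac1{\ln(1/m)},\ \frac2{\ln(1/\theta)}\Big\}\quad\text{in probability},$$

*where the second term is zero if $\theta=0$.*

*Proof.* The lower bound follows from Proposition 3.1 and the classical estimate of $\alpha(H)$. For $\theta<m^2$, the upper bound follows from Theorem 4.6.

Let $\theta\ge m^2$, so that the maximum is $2/b$, and fix $\gamma\in(0,1)$. Round each entry of $q$, preserving its mean, to $\{0,1\}$ with probability $\gamma$, and as in Section 3.2 otherwise. The resulting three-point law has

$$\theta'=\gamma m+(1-\gamma)\mu_\rho(\{1\})\ge\gamma m+(1-\gamma)m^2>m^2,\qquad\omega'\le m/\rho.$$

For $\rho$ close to one, $(\omega')^2<\theta'$. Proposition 4.9 and Lemma 3.2 then give $v^*\le(2/\ln(1/\theta')+o(1))\ell$ w.h.p. Finally, $\theta'\to\theta$ as $\rho\to1$ and then $\gamma\to0$. □

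## 5 Consequences

### 5.1 The Dense Benchmark

The hindsight bound of [15] is $\mathrm{HSO}=\mathbb E_q\,\alpha(G)$.

**Corollary 5.1.** *For every $\mu$ with $0<m<1$, the ratio $v^*/\mathrm{HSO}$ tends in probability to $\max\{1/2,\ c/b\}$. The limit is one only if all edge probabilities are zero or one.*

*Proof.* Since $G\sim G(n,1-m)$, we have $\alpha(G)/\ell\to2/c$ in probability. A first-moment bound gives $\mathbb P(\alpha(G)>3\ell/c)=e^{-\Omega(\ell^2)}$, so the convergence also holds in $L^1$. Hence $\mathrm{HSO}/\ell\to2/c$ in probability, and Theorem 4.11 gives the limit. The limit is one exactly when $\theta=m$. □

For fixed $p_1,p_2\in(0,1)$, the instances of [15] are in the greedy regime if $(1-p_1p_2)^2>1-p_1$, and in the conservative regime if the reverse inequality holds. Table 1 evaluates the nine tested pairs. The non-uniform instances in [15, Section 5.4] have the same $m$ and $\theta$ as the rows with $p_2=0.75$, and therefore the same limits.

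*Table 1: Limiting ratio for an optimal policy, and the ratio reported in [15] for their best heuristic (MEWH).*

| $p_1$ | $p_2$ | Regime | Limit of $v^*$/HSO | MEWH/HSO at $n=100$ |
|---|---|---|---|---|
| 0.5 | 0.5 | greedy | 0.50 | 0.83 |
| 0.5 | 0.75 | conservative | 0.68 | 0.85 |
| 0.5 | 0.9 | conservative | 0.86 | 0.88 |
| 0.75 | 0.5 | greedy | 0.50 | 0.79 |
| 0.75 | 0.75 | conservative | 0.60 | 0.82 |
| 0.75 | 0.9 | conservative | 0.81 | 0.86 |
| 0.9 | 0.5 | greedy | 0.50 | 0.75 |
| 0.9 | 0.75 | greedy | 0.50 | 0.78 |
| 0.9 | 0.9 | conservative | 0.72 | 0.82 |

Our results are asymptotic and do not bound the optimum at $n=100$. They show that no policy can sustain the reported ratios as $n$ grows.

The linear relaxations are much further from the optimum. Suppose each constraint is valid for all policies and involves at most $h$ nodes. The vector with all entries $1/h$ is then feasible, because on any $h$ nodes it is a mixture of policies that select one node and stop. The relaxation therefore has value at least $n/h$. Cliques of $H$ have $O(\log n)$ nodes w.h.p. Thus all clique inequalities, together with path and cycle inequalities of bounded length, give a bound of $\Omega(n/\log n)$, while $v^*=\Theta(\log n)$.

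### 5.2 Advance Information about a Random Graph

The vector $q$ can also be read as a posterior. Let $G\sim G(n,1/2)$, and suppose the decision maker receives a signal about each pair before selecting nodes.

First, suppose each pair is reported incorrectly, independently, with a fixed probability $\gamma\in(0,1/2)$. Then $m=1/2$ and $\theta=0$. By Theorem 4.6, the best expected packing size is $\log_2n+O(1)$, however small $\gamma$ is. At $\gamma=0$ it is $(2+o(1))\log_2n$.

Second, suppose each pair is revealed exactly, independently, with a fixed probability $\gamma$. Then $m=1/2$ and $\theta=\gamma/2$. For every $\gamma<1/2$, the revealed pairs are worth only $O(1)$ additional nodes in expectation. For $\gamma>1/2$, Theorem 4.10 shows that w.h.p. it is optimal, up to $1+o(1)$ nodes, to use only pairs already known to be non-edges.

## 6 Conclusion

On dense unit-weight instances with i.i.d. edge probabilities, the better of the greedy and conservative policies is asymptotically optimal. For the instance family of [15], away from the curve $(1-p_1p_2)^2=1-p_1$, any improvement is limited to a bounded number of nodes in expectation. The rest of the gap, for large $n$, comes from the upper bounds.

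At $\theta=m^2$, and for $\theta>m^2$ when positive probabilities accumulate at zero, we have determined only the first-order term. We have also not treated distributions that vary with $n$, such as sparse topologies or vanishing noise. Finally, the conservative policy requires a maximum packing of a random graph. Since $H$ can be sampled from $G$ in the benchmark family, an efficient policy that beat greedy by a constant factor would also do so on an ordinary random graph, which is Karp's question [13].

## References

[1] David Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24(2):265–272, 1953.

[2] Béla Bollobás and Paul Erdős. Cliques in random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 80(3):419–427, 1976.

[3] Vladimir Braverman, Prathamesh Dharangutte, Vihan Shah, and Chen Wang. Learning-augmented maximum independent set. In *APPROX/RANDOM*, 2024. arXiv:2407.11364.

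[4] David B. Brown, James E. Smith, and Peng Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58(4):785–801, 2010.

[5] Abhishek Dhawan, Eren C. Kızıldağ, Neeladri Maitra, Cheng Mao, and Timothy L. H. Wee. Half-optimal induced matchings in random graphs: Online and low-degree algorithms. arXiv:2610.40369, 2026.

[6] Uriel Feige, David Gamarnik, Joe Neeman, Miklós Z. Rácz, and Prasad Tetali. Finding cliques using few probes. *Random Structures & Algorithms*, 56(1):142–153, 2020.

[7] David Gamarnik, Eren C. Kızıldağ, and Lutz Warnke. Optimal hardness of online algorithms for large independent sets. arXiv:2504.11450, 2025.

[8] David Gamarnik and Madhu Sudan. Limits of local algorithms over sparse random graphs. *Annals of Probability*, 45(4):2353–2376, 2017.

[9] Rui Gong and Alejandro Toriello. Dynamic interval scheduling with random start and end times. arXiv:2602.07217, 2026.

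[10] Geoffrey R. Grimmett and Colin J. H. McDiarmid. On colouring random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 77(2):313–324, 1975.

[11] Russell Impagliazzo and Valentine Kabanets. Constructive proofs of concentration bounds. In *APPROX/RANDOM*, 2010.

[12] Svante Janson, Krzysztof Oleszkiewicz, and Andrzej Ruciński. Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics*, 142:61–92, 2004.

[13] Richard M. Karp. The probabilistic analysis of some combinatorial search algorithms. In *Algorithms and Complexity: New Directions and Recent Results*, pages 1–19. Academic Press, 1976.

[14] David W. Matula. The largest clique size in a random graph. Technical report, Southern Methodist University, 1976.

[15] Christopher Muir and Alejandro Toriello. Dynamic node packing. *Mathematical Programming*, 196:875–906, 2022.

[16] Mustazee Rahman and Bálint Virág. Local algorithms for independent sets are half-optimal. *Annals of Probability*, 45(3):1543–1577, 2017.
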